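# A Determinant-Free Proof of the Sketched Subspace Clustering Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— A generic rotation lets any $r+1$ rows of a dataset reveal which groups of columns lie in an $r$-dimensional subspace. This is the main theorem of Pimentel-Alarcón, Balzano and Nowak on sketched subspace clustering. We derive it from one observation: rotating two rows by a random angle keeps every independent set of rows independent, and also makes independent the set obtained by swapping the two indices. Disjoint swaps then carry independent rows to any prescribed positions. The proof uses no determinants, no zero sets of polynomials, and no factorization or invariance theorem. Its only calculation is to solve two linear equations. It applies to arbitrary data and gives the exact rank of every sketch.**

## I. Introduction

Subspace clustering asks for a partition of the columns of a matrix $\mathbf X$ according to the unknown $r$-dimensional subspaces that generated them [1]. When $\mathbf X$ has many rows, one would rather work with a few of them, but deleting rows can make different subspaces coincide. Pimentel-Alarcón, Balzano and Nowak showed that a generic rotation removes this obstacle: after rotating, any $r+1$ rows suffice [2, Theorem 1].

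Their proof first separates the sketched subspaces, by eliminating a change of basis and using an adjugate to obtain polynomial equations. It then passes from subspaces to columns using the genericity of the data.

Related statements are known for other sketches. Vidal, Ma and Sastry use generic projections to dimension $r+1$ to preserve a segmentation [3, Theorem 5]. The shortest argument we know is that of Aldroubi, Anastasio, Cabrelli and Molter, for unconstrained sketching matrices: a loss of rank forces a nonzero polynomial to vanish, which happens only on a null set [4, Proposition 3.3]. For Gaussian matrices, the exact rank formula appears, for instance, in [5, Theorem 8].

In this paper we prove the theorem of [2] by keeping track of which sets of rows are independent. The idea of moving independent rows through a network of $2\times2$ switches comes from randomized preconditioning. We borrow it from Wiedemann [6] and Chen et al. [7]; see also Parker [8]. There, a setting of the switches certifies that a determinant is a nonzero polynomial. Here an exact rule for a single plane rotation makes the polynomial unnecessary, and the routing is just a pairing of indices.

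### Organization of the paper

Section II contains the model and the results. Section III discusses other meanings of "generic rotation" and compares our proof with earlier ones. All proofs are in Section IV, and the first two form the entire proof of the main theorem.

## II. Model and main results

Let $S^1,\dots,S^K$ be distinct $r$-dimensional subspaces of $\mathbb R^d$, where $1\le r<d$. Each column of $\mathbf X\in\mathbb R^{d\times n}$ is assigned to one of them. As in [2], $[d]^\ell$ is the family of $\ell$-element subsets of $\{1,\dots,d\}$, and a subscript $\boldsymbol\omega$ means restriction to the rows in $\boldsymbol\omega$.

The rotation by $\theta$ in the coordinate plane $\{i,j\}$ replaces rows $\mathbf z_i,\mathbf z_j$ of a matrix by

$$\mathbf z_i\cos\theta+\mathbf z_j\sin\theta,\qquad -\mathbf z_i\sin\theta+\mathbf z_j\cos\theta,$$

and leaves the other rows alone. Its *swap* is the permutation $\tau$ that exchanges $i$ and $j$. The assumptions of [2] are the following.

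**A1** The columns of $\mathbf X$ are independent random vectors, each with a density on its assigned subspace.

**A2** Each subspace is assigned at least $r+1$ columns.

**A3** The rotation $\boldsymbol\Gamma$ is independent of $\mathbf X$, and its angles are independent with densities on $(0,2\pi)$. That is,

$$\boldsymbol\Gamma=\mathbf G_m(\theta_m)\cdots\mathbf G_1(\theta_1),\tag{1}$$

with one factor for each coordinate plane, in any fixed order.

The convention for angles is left open in [2], and (1) is the usual one of Givens. Section III covers Euler angles and generic orthogonal matrices as well.

**Definition 1.** *For a matrix $\mathbf Z$ with $d$ rows, $\mathcal I(\mathbf Z)$ is the family of sets $\boldsymbol\upsilon\subseteq\{1,\dots,d\}$ such that the rows of $\mathbf Z_{\boldsymbol\upsilon}$ are linearly independent. For a swap $\tau$, we write $\tau\mathcal I(\mathbf Z):=\{\tau(\boldsymbol\upsilon):\boldsymbol\upsilon\in\mathcal I(\mathbf Z)\}$.*

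**Example 1.** *The two lines in [2, Example 1] are spanned by the columns of*

$$\mathbf Z=\begin{bmatrix}1&1\\1&1\\1&-1\\1&-1\end{bmatrix}.$$

*Rows $\{1,2\}$ are dependent, so they cannot tell the lines apart. Rows $\{1,3\}$ are independent. A rotation in the plane $\{2,3\}$ turns the second row into $(\cos\theta+\sin\theta,\ \cos\theta-\sin\theta)$. Unless $\sin\theta=0$, rows $\{1,2\}$ are now independent.*

The next lemma says that this is the general rule.

**Lemma 1.** *Let $\mathbf G(\theta)$ be a rotation in a coordinate plane, with swap $\tau$. For every matrix $\mathbf Z$ with $d$ rows,*

$$\mathcal I(\mathbf G(\theta)\mathbf Z)\ \subseteq\ \mathcal I(\mathbf Z)\cup\tau\mathcal I(\mathbf Z),\tag{2}$$

*with equality for all but finitely many $\theta\in[0,2\pi)$.*

So each factor in (1) offers a swap that we may use or skip. This gives the main theorem.

**Theorem 1.** *Let **A3** hold, with $\mathbf X$ otherwise arbitrary. With probability 1, for every $\ell$, every $\boldsymbol\omega\in[d]^\ell$, and every matrix $\mathbf X'$ formed from a subset of the columns of $\mathbf X$,*

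$$\operatorname{rank}\,(\boldsymbol\Gamma\mathbf X')_{\boldsymbol\omega}=\min\{\ell,\ \operatorname{rank}\mathbf X'\}.\tag{3}$$

*In particular, when $\ell>r$, some $r$-dimensional subspace of $\mathbb R^d$ contains the columns of $\mathbf X'$ if and only if some $r$-dimensional subspace of $\mathbb R^\ell$ contains those of $(\boldsymbol\Gamma\mathbf X')_{\boldsymbol\omega}$.*

The last sentence is Theorem 1 of [2], without **A1** or **A2**. Those assumptions matter only for identifying the clusters.

**Corollary 1.** *Let **A1**–**A3** hold, and let $\boldsymbol\omega\in[d]^\ell$ with $\ell>r$. With probability 1, any $r+1$ columns of $(\boldsymbol\Gamma\mathbf X)_{\boldsymbol\omega}$ are linearly dependent exactly when they are assigned to the same subspace. Hence two columns share a cluster exactly when some dependent set of $r+1$ sketched columns contains both.*

The key lemma of [2], that generic rotations maximize partial coordinate discrepancy, is now a consequence of the theorem.

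**Corollary 2** ([2, Lemma 2])**.** *Let $S\ne S'$ be fixed $r$-dimensional subspaces. Under **A3**, with probability 1, $(\boldsymbol\Gamma S)_{\boldsymbol\omega}\ne(\boldsymbol\Gamma S')_{\boldsymbol\omega}$ for all $\boldsymbol\omega\in[d]^{r+1}$.*

**Remark 1.** *The angles need not have densities. The proof uses only that they are independent and take each individual value with probability zero.*

## III. About A3 and other proofs

Some condition on the planes in (1) is necessary. In Example 1, rotating only in the plane $\{1,2\}$ leaves the first two rows dependent at every angle. However, the results do not depend on our choice of convention.

**Proposition 1.** *Theorem 1 and its corollaries also hold if $\boldsymbol\Gamma$, still independent of $\mathbf X$, is drawn in either of these ways:*

*(a) It has the form (1), with angles as in **A3**, for any fixed list of coordinate planes, repetitions allowed, that can represent every rotation.*

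*(b) It has a density with respect to the uniform (Haar) measure on $\mathrm{SO}(d)$ or $\mathrm O(d)$.*

Case (a) includes the Euler angles of Hurwitz [9, Section 3.1]. Case (b) is the alternative description of **A3** in [2], as a generic orthonormal matrix.

We now compare the proofs. Ours omits both stages of [2], since it neither compares pairs of subspaces nor uses the distribution of the columns. It also supplies a step needed there. The proof of [2, Lemma 2] inverts the product of $r$ rows of $\boldsymbol\Gamma$ with a basis of $S$, on the grounds that both factors have full rank. That alone does not imply invertibility, but (3) gives it almost surely.

The polynomial argument of [4] is brief once its tools are granted. It does not apply directly to **A3**, because matrices with orthonormal rows themselves form a Lebesgue null set. Its natural adaptation has three ingredients:

(i) a minor of the sketch, viewed as an analytic function of all the angles;

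(ii) a rotation at which this minor is nonzero, together with a factorization of that rotation in the form (1);

(iii) the theorem that a nonzero analytic function of several variables vanishes only on a null set.

The Gaussian argument of [5] uses the singular value decomposition, rotational invariance, and the polynomial case of (iii). To reach **A3**, it would also need a comparison of the law of (1) with the uniform measure.

Our proof of Theorem 1 uses none of these. In place of (i) and (iii) it solves two linear equations, and in place of (ii) it pairs indices. This is the sense in which it is simpler: the complete argument needs only basic facts about linear independence, and the fact that a continuous random variable avoids a given finite set.

## IV. Proofs

### Proof of Lemma 1

Let the plane be $\{i,j\}$, and fix one of the finitely many sets $\boldsymbol\upsilon$. If $\boldsymbol\upsilon$ contains both or neither of $i,j$, then $\tau(\boldsymbol\upsilon)=\boldsymbol\upsilon$ and the rotation preserves the span of the rows in $\boldsymbol\upsilon$. So $\boldsymbol\upsilon$ belongs to both sides of (2) or to neither.

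Otherwise, by symmetry, let $i\in\boldsymbol\upsilon$ and $j\notin\boldsymbol\upsilon$. The rows in $\boldsymbol\upsilon\setminus\{i\}$ do not move. If they are dependent, $\boldsymbol\upsilon$ belongs to neither side. If they are independent, with span $W$, then

$$\begin{aligned}
\boldsymbol\upsilon\notin\mathcal I(\mathbf G(\theta)\mathbf Z)&\iff \mathbf z_i\cos\theta+\mathbf z_j\sin\theta\in W,\\
\boldsymbol\upsilon\notin\mathcal I(\mathbf Z)\cup\tau\mathcal I(\mathbf Z)&\iff \mathbf z_i\in W\text{ and }\mathbf z_j\in W.
\end{aligned}$$

The second condition implies the first, which gives the inclusion. If the first holds at two angles that differ modulo $\pi$, solving for $\mathbf z_i$ and $\mathbf z_j$ gives the second. So the two conditions disagree for at most one angle modulo $\pi$. □

### Proof of Theorem 1

Condition on $\mathbf X$, and fix one of the finitely many pairs $\mathbf X',\boldsymbol\omega$. The left side of (3) is at most $\rho:=\min\{\ell,\operatorname{rank}\mathbf X'\}$, so it suffices to find $\rho$ independent rows of $\boldsymbol\Gamma\mathbf X'$ in $\boldsymbol\omega$.

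Apply the factors in (1) to $\mathbf X'$ one at a time, and call their swaps $\tau_1,\dots,\tau_m$. Each angle is independent of the matrix on which it acts, so with probability 1 equality holds in (2) at every step. Thus any subsequence of $\tau_1,\dots,\tau_m$, applied in order, sends members of $\mathcal I(\mathbf X')$ to members of $\mathcal I(\boldsymbol\Gamma\mathbf X')$.

Take $\boldsymbol\upsilon\in\mathcal I(\mathbf X')$ of size $\rho$. Since $\rho\le\ell$, we can pair each element of $\boldsymbol\upsilon\setminus\boldsymbol\omega$ with its own element of $\boldsymbol\omega\setminus\boldsymbol\upsilon$. The swap of each pair occurs in the list. The pairs are disjoint, so these swaps carry $\boldsymbol\upsilon$ into $\boldsymbol\omega$ in whatever order they occur. This proves (3).

When $\ell>r$, (3) shows that the sketch has rank at most $r$ exactly when $\mathbf X'$ does. □

### Proof of Corollary 1

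By Theorem 1, it suffices to consider $r+1$ columns $\mathbf x_1,\dots,\mathbf x_{r+1}$ of $\mathbf X$ itself. Let $T_1,\dots,T_{r+1}$ be their assigned subspaces. If these are all equal, the columns are dependent. Otherwise, order them so that $T_1\ne T_{r+1}$. A proper subspace has measure zero, so **A1** gives $\mathbf x_1\notin T_{r+1}$ almost surely.

Then $V_j:=\operatorname{span}\{\mathbf x_1,\dots,\mathbf x_{j-1}\}$ does not contain $T_j$. For $j\le r$, its dimension is too small. For $j=r+1$, containment would force $T_{r+1}=V_{r+1}\ni\mathbf x_1$. Hence $V_j\cap T_j$ is a proper subspace of $T_j$, and conditioning on the preceding columns gives $\mathbf x_j\notin V_j$ almost surely. The columns are therefore independent.

There are finitely many sets of columns, so this holds for all of them at once. Finally, by **A2**, any two columns of a cluster belong to a set of $r+1$ columns of that cluster. □

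### Proof of Corollary 2

Place bases of $S$ and $S'$ side by side. The resulting matrix has rank at least $r+1$, so (3) gives $(\boldsymbol\Gamma S)_{\boldsymbol\omega}+(\boldsymbol\Gamma S')_{\boldsymbol\omega}=\mathbb R^{r+1}$. Each summand has dimension at most $r$, so they differ. □

### Proof of Proposition 1

It suffices to prove (3) for fixed $\mathbf X'$ and $\boldsymbol\omega$. Define $\rho$ as before.

(a) Put $\mathcal F_0:=\mathcal I(\mathbf X')$ and $\mathcal F_t:=\mathcal F_{t-1}\cup\tau_t\mathcal F_{t-1}$. Iterating Lemma 1 gives $\mathcal I(\boldsymbol\Gamma\mathbf X')\subseteq\mathcal F_m$ for every choice of angles, with equality almost surely. By hypothesis, some choice of angles rotates the span of $\rho$ independent columns of $\mathbf X'$ onto the span of $\rho$ coordinate vectors indexed in $\boldsymbol\omega$. These $\rho$ indices therefore form a member of $\mathcal F_m$, and hence almost surely of $\mathcal I(\boldsymbol\Gamma\mathbf X')$.

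(b) Let $\mathbf H$ be uniform on the group, and draw $\boldsymbol\Gamma_0$ independently according to **A3**. Theorem 1, applied to $\mathbf H\mathbf X'$, shows that $\boldsymbol\Gamma_0\mathbf H$ satisfies (3) almost surely. Since $\boldsymbol\Gamma_0\mathbf H$ is again uniform, the matrices that violate (3) have Haar measure zero. They thus have probability zero under any density. □
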